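\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\community}{\mathcal{C}}
\newcommand{\honest}{\mathcal{H}}
\newcommand{\msgs}[1]{\mathrm{msgs}_{#1}}
\newcommand{\clo}[2]{\mathrm{cl}_{#1}^{#2}}
\newcommand{\sign}[2]{{\{\negmedspace[#1]\negmedspace\}}_{#2}}
\newcommand{\knows}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\proves}[4]{#1\mathrel{{::}_{#3}^{#4}}#2}
\newcommand{\access}[3]{\mathrel{{}_{#1}\mathcal{R}_{#2}^{#3}}}
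\newcommand{\reads}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Unconditional Signatures with Unlimited Transferability,
without a Dealer or an Honest Majority\\[\jot]
\Large{(Persistent Knowledge Transfer in a Fixed Community\\
of Resource-Unbounded Agents)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct unconditionally secure signatures on whose validity all honest verifiers
\emph{agree}, even when the signer and any number of verifiers cheat, and whose keys the
parties generate \emph{by themselves}.
A signature that one honest verifier accepts can thus be forwarded, unchanged, any number of times.
Earlier schemes needed a trusted dealer or an honest majority for this, and otherwise offered
only finitely many levels of transferability.
The $n$ verifiers are fixed in advance, as are bounds on the number and length of the signed
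messages and on the number of distinct signatures checked.
The guarantees hold up to an error probability that is exponentially small in a security parameter.
Key generation uses synchronous private channels and a broadcast channel; signing and checking
use no communication.
Without broadcast, two rounds give the same security, but a cheater can then leave the signer
without a key.
In the basic version, a signature consists of $n$ field elements and a serial number, which is
asymptotically optimal even with a dealer.
The idea is to let the signer learn the \emph{linear span} of the verification keys, but not
the keys.
As a consequence, within the same bounds, the signatures postulated in Kramer's logics of
interactive proofs can be realised among mutually distrustful resource-unbounded agents.
\end{abstract}

\section{Introduction}
This paper is about the signatures on which Kramer's logics of interactive proofs rest, namely
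the logic LiiP of instant proofs \cite{LiiP} and the logic LiP of persistent proofs \cite{LiP}.
Our goal is to show that the agents of these logics can make such signatures on their own.

Kramer's agents have unlimited computing power, but they cannot guess.
They transfer knowledge by passing messages, and the transfer depends on two assumptions.
First, only agent $b$ can make the signed message $\sign{M}{b}$.
Second, being a signature of $b$ is a property of the message itself, the same for every
agent who inspects it.
The second assumption is what lets a proof travel from one reviewer to a whole community.
For agents who distrust each other, \cite[Section~2]{LiiP} points to public-key cryptography.
However, a resource-unbounded agent forges a public-key signature by searching for a string that
passes the public test, and this involves no guessing.
So the following question remains.
\begin{quote}
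\emph{Can resource-unbounded agents, none of whom trusts any other, equip themselves with
signatures that none of them can forge and on which all honest ones agree?}
\end{quote}

Unconditionally secure signatures exist, but each verifier must then have a \emph{secret} test
of its own, and a dishonest signer will look for a string that passes one test and fails another.
The known schemes meet this threat in one of two ways (see \cite{AA15} for a survey).

The first way is \emph{trust}.
Hanaoka, Shikata, Zheng, and Imai \cite{HSZI00} obtain unlimited transferability from keys
that a trusted dealer hands out (see also \cite{SHZI02,SS11}).
Given a broadcast channel, an honest majority can emulate the dealer \cite{RB89}.

The second way is \emph{grading}.
It goes back to Chaum and Roijakkers \cite{CR90}.
It is used in the pseudosignatures of Pfitzmann and Waidner \cite{PW96}, which tolerate any
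number of cheaters, and in the multiparty schemes designed for quantum-key-distribution networks
\cite{AWA15,AAWA18,KZF21}, which tolerate a bounded fraction.
There is no dealer, but there are finitely many levels of acceptance.
When one honest verifier accepts at level $l$, the others are only guaranteed to accept at
level $l-1$.
A verifier who accepts at the lowest level may be unable to convince anybody.
Such schemes do not provide one notion of validity that everybody shares.

We show that neither trust nor grading is needed.

\subsection{Contribution}\label{section:contribution}
Our contribution is threefold.
Throughout, there are $n$ verifiers fixed in advance, at most $q$ messages of bounded length are
signed, and at most $Q$ distinct message--signature pairs are checked.
\begin{enumerate}
\item We construct a signature mechanism in which, except with probability $\eps$, all honest
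verifiers always give the same verdict, and accept exactly the issued signatures if the signer
is honest (Theorem~\ref{theorem:main}).
The adversary is computationally unbounded and may adaptively corrupt any number of parties,
also while the keys are generated.
Key generation uses synchronous private channels.
With a broadcast channel, it takes $O(n^2)$ rounds and always gives an honest signer a key.
Without one, it takes two rounds, and a cheater can make it fail for the signer, who notices this.
To our knowledge, this is the first scheme with unlimited transferability that needs neither a
dealer nor an honest majority.
\item For fixed $n$, $q$, $Q$ and $\eps\to0$, our signatures can be as short as
$(1+o(1))\,n\log(1/\eps)$ bits, which no dealer can improve.
At the price of longer signatures, the keys can be made much shorter than the messages
(Corollary~\ref{corollary:sizes}).
\item We deduce that, within the above bounds and up to a small error probability, real runs
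with our mechanism pass only through states of a model of LiiP and LiP
(Theorem~\ref{theorem:realisation} and Corollary~\ref{corollary:logic}).
\end{enumerate}

The idea is as follows.
In \cite{CR90,PW96}, the verifiers send authentication keys to the signer anonymously.
The signer thus knows the keys \emph{up to a permutation}.
It can still spoil them one at a time, and so move in small steps from a signature that
everybody accepts to one that nobody accepts.
The levels are there to absorb these steps.
We let the signer know the keys only \emph{up to an invertible linear transformation}.
In the basic version, each key is a linear equation, and a signature is a common solution.
The span of the equations is all that one needs for solving them.
But a candidate signature either satisfies every equation in the span of the honest keys, or
violates almost every one.
So there are no small steps to take.
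Moreover, the span can be delivered by a single secure \emph{sum} of rank-one matrices, and
sums can be kept private without an honest majority.

\subsection{Roadmap}
In the next section, we define signature mechanisms and their security, present our mechanism,
and prove agreement and authenticity for it.
In Section~\ref{section:LiiP}, we use it to realise the signatures of LiiP and LiP.
The appendices contain the proof of the lower bound and two examples.

\section{Persistent signatures without trust}
The \emph{parties} are a signer, numbered $0$, and verifiers, numbered $1,\ldots,n$.
They have private random coins and no initial shared secrets.
They communicate in synchronous rounds over a private (secret and authenticated) channel
between every two of them.
Where we say so, they also have a broadcast channel, which delivers the same value to all parties.
Logarithms are to base~$2$.

\begin{definition}[Signature mechanism]\label{definition:mechanism}
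A \emph{signature mechanism for $q$ signatures} consists of
\begin{itemize}
\item a \emph{set-up}, after which each verifier holds a verification key, and the signer
either holds a signing key or knows that it has none;
\item a \emph{signing algorithm}, with which the signer computes signatures $\sigma$ of up
to $q$ messages $\mu$ from its key;
\item a deterministic \emph{checking function}, which maps a verification key and a
pair $(\mu,\sigma)$ to a verdict, ``accept'' or ``reject''.
\end{itemize}
\end{definition}

\begin{definition}[Security]\label{definition:security}
An \emph{adversary} is an arbitrary, computationally unbounded strategy.
At any time it may corrupt any party, thereby learning that party's whole past and taking
control of it.
A party is \emph{honest} as long as it is not corrupted.
In each round, the adversary may wait for the honest parties' broadcasts and messages to
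corrupted parties before sending its own.
After the set-up, it learns whether the signer has a key, and may interleave the following requests.
\begin{itemize}
\item \emph{Signing} (at most $q$ times, if the signer is honest and has a key).
It names $\mu$ and obtains the signature $\sigma$.
From then on, $(\mu,\sigma)$ is \emph{issued}.
\item \emph{Testing} (any number of times, on at most $Q$ distinct pairs).
It names $(\mu,\sigma)$ and obtains the verdict of every honest verifier.
\end{itemize}
The mechanism is \emph{$(Q,\eps)$-secure} :iff for every adversary, with probability at least
$1-\eps$, every test satisfies
\begin{itemize}
\item \textbf{agreement:} all honest verifiers give the same verdict;
\item \textbf{authenticity:} if the signer is honest, then each honest verifier accepts if and
only if the pair has been issued.
\end{itemize}
\end{definition}

Authenticity comprises correctness and strong unforgeability.
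Agreement is unlimited transferability: a verdict does not depend on when or through whom a
pair arrives, and a pair counts only once towards $Q$, however often it is forwarded.
Some bound $Q$ is necessary, since an adversary could otherwise try all signatures.
Bounds on $n$ and $q$ are necessary too, by Proposition~\ref{proposition:lower}.

From now on, $\F$ is a finite field with $f$ elements.
A \emph{form} of degree $d$ is a formal homogeneous polynomial of degree $d$ over $\F$,
possibly zero, and we identify it with its vector of coefficients.
We use two standard facts.
A non-zero polynomial of degree at most $d$ vanishes at a uniformly random point with
probability at most $d/f$ (Schwartz--Zippel).
A non-zero form of degree $d$ in two variables has at most $d$ projective roots, and so vanishes
at a uniformly random non-zero point with probability at most $d/(f+1)$.
We write $\col$ and $\row$ for the column space and the row space of a matrix.

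\begin{definition}[Keys, signing, and checking]\label{definition:scheme}
Fix integers $d,v\geq1$, and let
\[
\ell:=\binom{v+d-1}{d},\qquad
L:=\binom{n+d-1}{d},\qquad
R:=v+q\binom{n+d-2}{d-1}.
\]
\begin{itemize}
\item A \emph{message} $\mu\in\F^{\ell}$ is a form of degree $d$ in $v$ variables.
\item A \emph{verification key} is either the symbol $\bot$ or a row vector
$k=(u,y)\in\F^{n}\times\F^{R}$.
We parse $y$ as $(x,p_1,\ldots,p_q)$, where $x\in\F^{v}$ and each $p_t$ is a form of degree
$d-1$ in $n$ variables, and we put
\[
\tau_{t,\mu}(u,y):=\mu(x)+p_t(u).
\]
\item A \emph{signing key} is a matrix $K\in\F^{n\times R}$.
\item The \emph{signature} of the $t$-th message $\mu$ to be signed is $(t,g_{t,\mu})$, where
\[
g_{t,\mu}:=\tau_{t,\mu}(U,UK)
\]
and $U$ is a row of $n$ indeterminates.
So $g_{t,\mu}\in\F^{L}$ is a form of degree $d$ in $U$.
\item The key $(u,y)$ \emph{accepts} $(\mu,(t,g))$ :iff $1\leq t\leq q$, $g\in\F^{L}$, and
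$g(u)=\tau_{t,\mu}(u,y)$.
The key $\bot$ accepts nothing.
\end{itemize}
\end{definition}

On a first reading, take $d=1$.
Then each $p_t$ is a field element, $g$ is a vector of $n$ field elements, and checking is one
linear equation.

Ill-formed pairs are rejected by everybody, and we ignore them.
To a well-formed pair $(\mu,(t,g))$ we associate its \emph{test form}
\[
\Theta(k):=g(u)-\mu(x)-p_t(u).
\]
This is a form of degree $d$ in the $n+R$ coordinates of $k$, and $k$ accepts the pair if and
only if $\Theta(k)=0$.
It is non-zero, because the coordinates of $p_t$ occur only in the last term.
Observe also that a key $(u,y)$ with $uK=y$ accepts every signature made with $K$.
The task of the set-up is to establish this equation.

\begin{definition}[Set-up]\label{definition:setup}
The parties maintain a public set $V$ of verifiers and a public graph $\Gamma$ on $V\cup\{0\}$.
We write $i\sim j$ for adjacency in $\Gamma$.
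Initially, $V=\{1,\ldots,n\}$ and $\Gamma$ is complete.
A missing or ill-formed value is read as zero.
An \emph{attempt} consists of the following rounds, run with fresh randomness.
\begin{enumerate}
\item For each edge $i\sim j$ with $i<j$, party $i$ draws a uniform \emph{pad}
$P_{ij}\in\F^{(n+1)\times(n+R)}$ and sends it privately to $j$, who puts $P_{ji}:=-P_{ij}$.
\item Each $i\in V$ draws a uniform row $k_i=(u_i,y_i)\in\F^{n+R}$ and a uniform column
$c_i\in\F^{n+1}$, and broadcasts
\[
W_i:=c_ik_i+\sum_{j\sim i}P_{ij}.
\]
The signer computes
\[
Z=[X\mid Y]:=\sum_{i\in V}W_i+\sum_{j\sim0}P_{0j},
\]
where $X$ consists of the first $n$ columns.
We call $Z$ \emph{solvable} :iff $XK=Y$ for some $K\in\F^{n\times R}$.
If so, the signer takes a uniformly random solution $K$ as its key.
\item If $Z$ is solvable, the signer broadcasts ``done''.
Otherwise it broadcasts $Z$.
On ``done'' the set-up ends: each $i\in V$ keeps $k_i$, and all other verifiers take $\bot$.
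In any other case, let $Z^*=[X^*\mid Y^*]$ be the matrix that was broadcast, and continue.
\item Every party in $V\cup\{0\}$ broadcasts its pads, and each $i\in V$ also broadcasts
$c_i$ and $k_i$.
Everybody applies to these \emph{opened} values the first of the following rules that fits.
\begin{enumerate}
\item If $Z^*$ is solvable or differs from $\sum_{i\in V}W_i+\sum_{j\sim0}P_{0j}$,
then the set-up ends and all verifiers take $\bot$.
\item If $W_i\neq c_ik_i+\sum_{j\sim i}P_{ij}$ for some $i\in V$, then all such $i$ are removed
from $V$ and $\Gamma$.
\item If $P_{ij}+P_{ji}\neq0$ for some $i\sim j$, then all such edges are removed from $\Gamma$.
\item Otherwise, all $i\in V$ with $c_i\notin\col X^*$ are removed from $V$ and $\Gamma$.
\end{enumerate}
\end{enumerate}
The \emph{robust set-up} repeats attempts until it ends.
The \emph{simple set-up} runs Rounds~1 and~2 once, with each $W_i$ sent to the signer alone.
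There, each verifier $i$ keeps $k_i$, and the signer has no key if $Z$ is unsolvable.
\end{definition}

When everybody follows the protocol, the pads cancel and $Z=\sum_i c_ik_i$.
So the signer sees $n+1$ random linear combinations of the keys, without their coefficients.
Rule~(d) does not claim to identify a cheater, and a dishonest signer can use it against honest
verifiers.
We will see that it then removes \emph{all} of them at once, so that they agree in rejecting
everything.
Put
\[
T:=(n+1)(n+2)/2.
\]

\begin{proposition}[Termination]\label{proposition:termination}
The robust set-up ends after at most $T$ attempts, and with ``done'' if the signer is honest.
Rule~(b) never removes an honest verifier, and Rule~(c) never removes an edge between honest parties.
\end{proposition}
\begin{proof}
Suppose that Rule~(d) is reached.
Since Rules~(a)--(c) do not fit, $Z^*$ is unsolvable, and the opened values satisfy
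\begin{equation}\label{equation:opened}
Z^*=\sum_{i\in V}c_ik_i.
\end{equation}
If all $c_i$ were in $\col X^*$, then so would be all columns of $Y^*$, and $Z^*$ would be solvable.
Hence Rule~(d) removes somebody.
So every attempt but the last decreases the sum of $|V|$ and the number of edges, which is
initially $n+n(n+1)/2=T-1$.
The other claims hold because honest parties open their true values, so that Rule~(a) never fits
an honest signer.
\end{proof}

Every violation of security involves just two honest parties: two verifiers for agreement, or the
signer and one verifier for authenticity.

\begin{lemma}[Two honest parties]\label{lemma:pair}
Fix two parties.
Whatever the probability with which some adversary causes a violation involving these two, the
same probability is achieved by an adversary that corrupts all other parties at the start and
never corrupts these two.
\end{lemma}
\begin{proof}
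The new adversary runs the old one.
It plays each of the other parties honestly, including its answers to requests, until the old
adversary corrupts that party, and then hands over its past.
If the old adversary wants to corrupt one of the two fixed parties, the new one falls silent.
Until then the two experiments are identical, and afterwards no violation involves both parties.
\end{proof}

In what follows, we let the adversary see all $W_i$ in the simple set-up too, which can only
help it.
Its \emph{view} consists of its coins and everything that it has received.

\begin{lemma}[Linear anonymity]\label{lemma:anonymity}
Let the verifiers $i\neq j$ be the only honest parties, and consider an attempt that starts with
$i,j\in V$ and $i\sim j$.
Their random choices can be generated as
\[
[\,c_i\ \ c_j\,]=CG^{-1},\qquad \begin{bmatrix}k_i\\ k_j\end{bmatrix}=GN,
\]
in such a way that $G$ is uniform in $\GL_2(\F)$ and independent of $C$, $N$, and the adversary's
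view up to the end of Round~3, taken together.
\end{lemma}
\begin{proof}
Draw $C\in\F^{(n+1)\times2}$, $N\in\F^{2\times(n+R)}$, and $G\in\GL_2(\F)$ uniformly and
independently.
For each value of $G$, the pair $(CG^{-1},GN)$ is uniform, as the protocol requires.
Further, $c_ik_i+c_jk_j=CN$.

In Rounds~1--3, the adversary receives only $W_i$, $W_j$, and pads on edges other than $i\sim j$.
It knows all pads on those edges.
Put $P':=c_ik_i+P_{ij}$.
Since $P_{ij}$ is uniform and independent of all other random choices, so is $P'$.
After subtraction of the known pads, $W_i$ and $W_j$ become $P'$ and $CN-P'$.
So the view is a function of $C$, $N$, $P'$, the other honestly drawn pads, the earlier attempts,
and the adversary's coins.
These are jointly independent of $G$.
\end{proof}

\begin{proposition}[Agreement]\label{proposition:agreement}
Let the verifiers $i\neq j$ be the only honest parties.
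With either set-up, they give different verdicts in some test with probability at most
$2(T+dQ)/f$.
\end{proposition}
\begin{proof}
\emph{During the set-up.}
As long as $i,j\in V$, we have $i\sim j$ by Proposition~\ref{proposition:termination}, and only
Rule~(d) can remove one of them without the other.
Consider an attempt in which a matrix $Z^*$ is broadcast, and fix $C$, $N$, and the view up to the
end of Round~3.
This fixes the subspace
\[
E:=\{z\in\F^{2}\mid Cz\in\col X^*\}.
\]
If $E=\F^2$, then both $c_i$ and $c_j$ lie in $\col X^*$.
Otherwise, $E$ contains at most $f-1$ of the $f^2-1$ non-zero vectors.
By Lemma~\ref{lemma:anonymity}, each column of $G^{-1}$ is a uniform non-zero vector.
So neither $c_i$ nor $c_j$ lies in $\col X^*$, except with probability at most $2/(f+1)$.
Hence, except with probability at most $2T/f$, the set-up ends either with $\bot$ for both $i$
and $j$, in which case they always agree, or with both keeping the keys of the last attempt.

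\emph{After the set-up.}
In the latter case, the last attempt was not opened.
Fix its $C$ and $N$ and the adversary's view of the set-up.
Then $G$ is still uniform.
For a tested pair with test form $\Theta$, define the form $\theta(\gamma):=\Theta(\gamma N)$ of
degree $d$ in a row $\gamma$ of two variables.
Verifier $i$ accepts if and only if $\theta$ vanishes at the first row of $G$, and $j$ accepts if
and only if it vanishes at the second.

Consider the idealised experiment in which both verdicts are replaced by ``accept'' when
$\theta$ is the zero form and by ``reject'' when it is not.
There, the tested pairs are independent of $G$, whose rows are uniform non-zero vectors.
So the probability that some tested pair has a non-zero $\theta$ that vanishes at a row of $G$ is at
most $2dQ/(f+1)$.
Unless this happens, the real experiment with the same random choices coincides with the idealised
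one, in which $i$ and $j$ always agree.
\end{proof}

We turn to an honest signer.
The cheaters can add any matrix to the sum, but they must choose it blindly.

\begin{lemma}[Blind interference]\label{lemma:blind}
Fix a matrix $A=[A'\mid A'']\in\F^{(n+1)\times(n+R)}$, where $A'$ has $n$ columns, and let
$\mathcal{K}:=\{K\mid A'K=A''\}$.
Call $A$ \emph{admissible} :iff $\rank A'\leq n-1$ and $\mathcal{K}\neq\emptyset$.
Let the column $c$ and the row $k=(u,y)$ be uniform and independent, and let
$Z=[X\mid Y]:=ck+A$.
There is an \emph{exceptional} event, of probability at most $2/f$, outside which the following hold.
\begin{enumerate}
\item $Z$ is solvable if and only if $A$ is admissible.
\item If $\rank A\leq n-1$, then $c\in\col X$.
\item Let $A$ be admissible, and let $K$ be a uniform solution of $XK=Y$.
Then $y=uK$.
Conditionally on the exceptional event not occurring, $(u,K)$ is uniform on
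$(\F^{n}\setminus\row A')\times\mathcal{K}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1: $\rank A=n+1$.}
Then $A$ is not admissible, and we take solvability of $Z$ as the exceptional event.
If $Z$ is solvable, then $\rank Z=\rank X\leq n$, so $\alpha Z=0$ for some row $\alpha\neq0$.
Thus $\alpha A=-(\alpha c)k$.
The left-hand side is non-zero, so we can scale $\alpha$ to get $\alpha c=-1$ and $\alpha A=k$.
For each $k$, at most one $\alpha$ satisfies $\alpha A=k$, and this $\alpha$ satisfies
$\alpha c=-1$ with probability at most $1/f$.

In the remaining cases $\rank A\leq n$, and so $c\in\col A$ has probability at most $1/f$.
The equation $XK=Y$ reads $c\,(uK-y)=A''-A'K$.
The columns on the left are multiples of $c$, and those on the right lie in $\col A$.
Hence if $c\notin\col A$, then
\begin{equation}\label{equation:split}
XK=Y\quad\text{if and only if}\quad K\in\mathcal{K}\text{ and }uK=y.
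\end{equation}

\emph{Case 2: $\rank A=\rank A'=n$.}
Then $A$ is not admissible, and $\mathcal{K}$ has exactly one element $K_1$.
We take ``$c\in\col A$ or $y=uK_1$'' as the exceptional event, which has probability at most $2/f$.
Outside it, $Z$ is unsolvable by~\eqref{equation:split}.

\emph{Case 3: $\rank A\leq n$ and $\rank A'\leq n-1$.}
We take ``$c\in\col A$ or $u\in\row A'$'' as the exceptional event, which has probability at most
$2/f$.
Outside it, there is a column $e$ with $A'e=0$ and $ue=1$.
Then $Xe=c$, which proves~2.
If $\mathcal{K}=\emptyset$, then $Z$ is unsolvable by~\eqref{equation:split}.
Otherwise, the affine map $K\mapsto uK$ from $\mathcal{K}$ to $\F^{R}$ is onto, because
$K+ez\in\mathcal{K}$ and $u(K+ez)=uK+z$ for all $K\in\mathcal{K}$ and rows $z\in\F^{R}$.
So $Z$ is solvable, which proves~1, and its solutions form the fibre over $y$.
All fibres have the same size.
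The exceptional event does not involve $y$, so for fixed $c$ and $u$ outside it, $y$ is uniform and
hence $K$ is uniform on $\mathcal{K}$.
This proves~3.
\end{proof}

\begin{proposition}[Authenticity]\label{proposition:authenticity}
Let the signer and the verifier $i$ be the only honest parties.
With either set-up, authenticity is violated with probability at most $(2T+3dQ)/f$.
\end{proposition}
\begin{proof}
\emph{During the set-up.}
Consider an attempt that starts with $i\in V$ and $0\sim i$.
The pad between $0$ and $i$ cancels, so $Z=c_ik_i+A$ with
\[
A=\sum_{j\in V\setminus\{i\}}W_j+\sum_{j\sim i,\ j\neq0}P_{ij}+\sum_{j\sim0,\ j\neq i}P_{0j}.
\]
This matrix is determined by the adversary's view up to the end of Round~2.
That view is independent of $(c_i,k_i)$, because the secret pad $P_{i0}$ masks $W_i$.
So, conditionally on the view, Lemma~\ref{lemma:blind} applies.

By Proposition~\ref{proposition:termination}, only Rule~(d) can remove $i$ or its edge to the signer.
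If this rule is reached, then $Z^*=Z$, and~\eqref{equation:opened} writes $A$ as a sum of at most
$n-1$ matrices of rank at most one.
Outside the exceptional event, Lemma~\ref{lemma:blind}.2 then gives $c_i\in\col X$, and $i$ stays.
By induction, except with probability at most $2T/f$, no attempt is exceptional, and $i$ keeps the
key $k_i=(u,y)$ of the last attempt.
In the robust set-up, the last attempt is then the first one with an admissible $A$.
It remains to bound by $3dQ/f$ the probability of a violation without an exceptional attempt.
We fix the adversary's view up to the end of Round~2 of the last attempt, and with it $A$.

\emph{The signer has no key.}
Suppose that $A$ is not admissible, which concerns only the simple set-up.
Consider the idealised experiment in which the adversary is told that the signer has no key and
every test is answered by ``reject''.
There, the tested pairs are independent of the uniform key $k_i$.
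Test forms are non-zero, so one of them vanishes at $k_i$ with probability at most $dQ/f$.
Unless this or the exceptional event happens, the real experiment coincides with the idealised one,
and there is no violation.

\emph{The signer has a key.}
Suppose that $A$ is admissible, and condition on the attempt not being exceptional.
By Lemma~\ref{lemma:blind}.3, $y=uK$, the matrix $K$ is uniform on $\mathcal{K}$, and $u$ is
independent of $K$ and uniform outside a proper subspace of $\F^n$.
Verifier $i$ accepts $(\mu,(t,g))$ if and only if
\begin{equation}\label{equation:accept}
(g-g_{t,\mu})(u)=0.
\end{equation}
In particular, it accepts all issued pairs.
Consider the idealised experiment in which a test is answered by ``accept'' exactly when the pair
has been issued.
The real experiment coincides with it until a pair is tested that has not been issued but
satisfies~\eqref{equation:accept}.
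This can first happen only at the first test of a pair.
So it suffices to bound its probability by $3d/f$, in the idealised experiment, for each of the at most
$Q$ first tests.

Fix a column $e\neq0$ with $A'e=0$, and let $\lambda:=Ue$, a non-zero linear form.
We may generate $K$ as $K_0+ez$, where $K_0\in\mathcal{K}$ and the row
$z=(\xi,\pi_1,\ldots,\pi_q)\in\F^{R}$ are uniform and independent, and $z$ is parsed like $y$.
Fix $K_0$, and let $J$ consist of its first $v$ columns.
Since $UK=UK_0+\lambda z$,
\begin{equation}\label{equation:masked}
g_{t,\mu}=\tau_{t,\mu}(U,UK_0)+\bigl(\mu(UJ+\lambda\xi)-\mu(UJ)\bigr)+\lambda\,\pi_t(U).
\end{equation}
The middle term is divisible by $\lambda$.
Write it as $\lambda h_{\mu,\xi}$, with $h_{\mu,\xi}$ a form of degree $d-1$.
Thus the signature of the $t$-th message $\mu_t$ depends on $z$ only through
$h_{\mu_t,\xi}+\pi_t$, in which $\pi_t$ is a one-time pad.
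The idealised verdicts tell the adversary nothing new.
By induction on the number $r$ of signatures issued so far, the tuple
$(\xi,\pi_{r+1},\ldots,\pi_q)$ is therefore uniform given the adversary's view.

Now let the adversary test a pair $(\mu,(t,g))$ that has not been issued.
We claim that $g=g_{t,\mu}$ with probability at most $d/f$.
\begin{itemize}
\item If $t>r$, then by~\eqref{equation:masked}, for each $\xi$ at most one value of $\pi_t$ gives
$g=g_{t,\mu}$.
This has probability at most $1/f$.
\item If $t\leq r$ and $\mu=\mu_t$, then $g\neq g_{t,\mu}$, since the pair has not been issued.
\item If $t\leq r$ and $\mu\neq\mu_t$, then $g=g_{t,\mu}$ implies
$g-g_{t,\mu_t}=(\mu-\mu_t)(UJ+\lambda\xi)$.
Evaluating at a fixed row $u_0$ with $u_0e=1$ gives
\[
(\mu-\mu_t)(u_0J+\xi)=(g-g_{t,\mu_t})(u_0).
\]
The right-hand side is determined by the view.
The left-hand side is a polynomial in $\xi$ of degree exactly $d\geq1$.
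So equality has probability at most $d/f$.
\end{itemize}
Finally, in the idealised experiment $u$ is independent of $K$ and the view together.
So if $g\neq g_{t,\mu}$, then~\eqref{equation:accept} holds with probability at most
$(d/f)/(1-1/f)\leq2d/f$.
The two bounds add up to $3d/f$.
\end{proof}

\begin{theorem}[Persistent signatures without trust]\label{theorem:main}
Let $n,q,Q,d,v\geq1$, let $\F$ be a finite field, and let $T=(n+1)(n+2)/2$.
Over synchronous private channels, and with either set-up of Definition~\ref{definition:setup},
the mechanism of Definition~\ref{definition:scheme} for $n$ verifiers and $q$ signatures is
$(Q,\eps)$-secure against any number of adaptive corruptions, where
\[
\boxed{\eps=\frac{n(n+2)(T+dQ)}{|\F|}.}
\]
Moreover:
\begin{enumerate}
\item The robust set-up uses a broadcast channel, takes at most $4T$ rounds, and always gives an
honest signer a key.
\item The simple set-up uses no broadcast and takes two rounds.
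If all parties follow it, then it gives the signer a key with probability at least $1-2/|\F|$.
\item The set-up, signing, and checking take a number of field operations polynomial in
$n$, $q$, $d$, and the lengths $\ell$ and $L$ of messages and signatures.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:pair}, Propositions~\ref{proposition:agreement}
and~\ref{proposition:authenticity}, and a union bound over the pairs of parties, a violation has
probability at most
\[
\binom{n}{2}\frac{2(T+dQ)}{f}+n\,\frac{2T+3dQ}{f}\ \leq\ \frac{n(n+2)(T+dQ)}{f}.
\]
Claim~1 is Proposition~\ref{proposition:termination}.
For~2, the rows $u_1,\ldots,u_n$ are linearly dependent with probability at most
$\sum_{m=1}^{n}f^{-m}\leq2/f$.
If they are independent, then some $K$ satisfies $u_iK=y_i$ for all $i$, and so $Z=\sum_ic_ik_i$ is
solvable.
For~3, the set-up is linear algebra on matrices of size $(n+1)\times(n+R)$, and $R\leq\ell+qL$.
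Signing adds up at most $\ell+L$ products of $d$ linear forms, and each partial product has at most
$L$ coefficients.
Checking evaluates three forms.
\end{proof}

Lower bounds of the following kind are known for multireceiver authentication codes and for
signatures with a dealer \cite{SW99,HSZI00}.
We prove the version that we need in Appendix~\ref{appendix:lower}.

\begin{proposition}[Lower bound]\label{proposition:lower}
Consider a $(1,\eps)$-secure mechanism for $n$ verifiers and $q\geq1$ signatures, with at least
$q+1$ possible messages and $0<\eps\leq1/2$.
Its set-up may use a trusted dealer, and must always give an honest signer a key.
If signatures and signing keys are stored as bit strings of fixed lengths, then signatures have at
least $n(\log(1/\eps)-2)$ bits, and signing keys at least $(q+1)\,n(\log(1/\eps)-2)$ bits.
\end{proposition}

\begin{corollary}[Sizes]\label{corollary:sizes}
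Given $0<\eps\leq1/2$, let $\kappa:=\lceil\log(n(n+2)(T+dQ)/\eps)\rceil$ and $|\F|=2^{\kappa}$,
so that our mechanism is $(Q,\eps)$-secure.
Let messages consist of $m$ field elements.
\begin{enumerate}
\item For $d=1$, signatures have $n\kappa+\lceil\log q\rceil$ bits, verification keys other than
$\bot$ have $(n+m+q)\kappa$ bits, and signing keys have $n(m+q)\kappa$ bits.
For fixed $n,q,Q$ and $\eps\to0$, the signature length is optimal up to a factor $1+o(1)$, even
among mechanisms with a dealer.
For $m=1$, so is the length of the signing key.
\item For every $d$, we can achieve
\[
L\leq\min\{n^{d},(d+1)^{n-1}\}\quad\text{and}\quad R\leq\lceil d\,m^{1/d}\rceil+qL.
\]
In particular, for fixed $n$ and $q$, keys and signatures of $(\log m)^{O(1)}$ field elements suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
For~1, take $v=m$, so that $L=n$ and $R=m+q$, and compare with Proposition~\ref{proposition:lower}.
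For~2, take $v=\lceil d\,m^{1/d}\rceil$, so that $\ell\geq v^d/d!\geq m$.
A monomial of degree $d$ in $n$ variables is determined by a list of its $d$ factors, and also by
its first $n-1$ exponents, which bounds $L$.
For the last claim, take $d=\lceil\log m\rceil+1$, so that $v\leq2d$.
\end{proof}

\section{The mechanism as a realisation of LiiP-signatures}\label{section:LiiP}
In this section, we return to Kramer's agents.
We first recall the notions that we need from \cite[Definitions~1 and~3]{LiiP}.
There is a finite set $\agents$ of agents, say $n$ of them, and a language of \emph{terms}
\[
M::=a\mid B\mid(M,M)\mid\sign{M}{a},
\]
where $a\in\agents$ and $B$ ranges over atomic data.
A \emph{state} $s$ gives each agent $a$ a finite set $\msgs{a}(s)$ of terms.
The set $\clo{a}{s}(\emptyset)$ of terms that $a$ \emph{knows} in $s$ is the least set that contains
$a$ and $\msgs{a}(s)$ and is closed under pairing, unpairing, passing from $M$ to $\sign{M}{a}$,
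and passing from $\sign{M}{b}$ to $(M,b)$ for any $b$.
The formula $\knows{a}{M}$ is true in $s$ :iff $M\in\clo{a}{s}(\emptyset)$.

\begin{definition}[Unforged states]
A state $s$ is \emph{unforged} :iff $\agents\subseteq\msgs{a}(s)$ for all $a$, and $b$ knows $M$
in $s$ whenever $\sign{M}{b}$ is a subterm of a member of some $\msgs{a}(s)$.
\end{definition}

The first condition says that names are public.
The second expresses the assumption behind Kramer's signature property
\cite[Proposition~7]{LiiP}.
Real agents exchange strings rather than terms, and each must read a string with its own secret keys.

\begin{definition}[Real runs]\label{definition:runs}
Each agent runs an independent robust set-up as the signer, with all $n$ agents, itself included,
as the verifiers.
Corrupting an agent corrupts it in all its roles.
\emph{Wire messages} are given by
\[
w::=a\mid B\mid(w,w)\mid\langle w,\sigma\rangle_{b},
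\]
where $\sigma$ is any string.
We fix an injective encoding into $\F^{\ell}$ of the wire messages up to some length; longer ones are
neither signed nor accepted as signed.
Agent $a$ \emph{reads} $w$ as the term $\reads{w}_a$, where names and data are read as themselves,
pairs are read componentwise, and
\[
\reads{\langle w,\sigma\rangle_b}_a:=
\begin{cases}
\sign{\reads{w}_a}{b}&\text{if $a$'s key for the signer $b$ accepts $(w,\sigma)$,}\\
\mathsf{junk}&\text{otherwise,}
\end{cases}
\]
with $\mathsf{junk}$ a fixed atomic datum.
A \emph{run} is a finite sequence of events, chosen adaptively by an adversary that sees all wire
messages and all verdicts on them.
In an event, either an honest agent is handed an arbitrary wire message, or an honest agent $b$ signs
some $w$ and is handed the result $\langle w,\sigma\rangle_b$.
Each agent signs at most $q$ times, and the messages handed over contain at most $Q$ distinct
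subexpressions of the form $\langle w,\sigma\rangle_b$.

Let $\honest$ be the set of agents that are never corrupted.
At any moment, the \emph{state of the run} gives each $a\in\honest$ the names $\agents$ and its
readings of the messages handed to it so far.
It gives each agent outside $\honest$ the names and all the terms given to members of $\honest$.
\end{definition}

Since the adversary chooses the events, runs cover every way in which honest agents may build,
sign, and forward wire messages within these bounds, over any network.

\begin{theorem}[Realisation]\label{theorem:realisation}
Let $\eps$ be as in Theorem~\ref{theorem:main}.
For every adversary, with probability at least $1-n\eps$, a run as in
Definition~\ref{definition:runs} has the following properties.
\begin{enumerate}
\item All agents in $\honest$ read each wire message $w$ of the run as the same term $\reads{w}$.
\item When $b\in\honest$ signs $w$, they all read the result as $\sign{\reads{w}}{b}$.
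\item Every state of the run is unforged.
\end{enumerate}
\end{theorem}
\begin{proof}
For each signer $b$, we obtain an adversary in the sense of Definition~\ref{definition:security}.
It simulates the other $n-1$ instances of the mechanism, and it tests $(w,\sigma)$ whenever a message
with the subexpression $\langle w,\sigma\rangle_b$ is handed over.
By Theorem~\ref{theorem:main}, with probability at least $1-n\eps$, all tests in all instances satisfy
agreement and authenticity.
Assume this.

Then~1 follows from agreement by induction on $w$, and~2 follows from~1 and authenticity.
For~3, let $\sign{M}{b}$ be a subterm of a member of some $\msgs{a}(s)$, where $s$ is a state of the run.
By the definition of $s$, we may take $a\in\honest$.
If $b\notin\honest$, then that member is also in $\msgs{b}(s)$, and $b$ knows all its subterms.
If $b\in\honest$, then $\sign{M}{b}$ is the reading of a subexpression $\langle w,\sigma\rangle_b$
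that $a$ has accepted.
By authenticity, $b$ has issued it and so has been handed it.
By~1, $\sign{M}{b}\in\msgs{b}(s)$, and so $b$ knows $M$.
\end{proof}

The unforged states carry a model of Kramer's logics.
We interpret the proof modality $\proves{M}{\phi}{a}{\community}$ as the box of the following
monotonic accessibility, adapted from \cite{LiP}.
Let $s\leq_as'$ :iff $\clo{a}{s}(\emptyset)\subseteq\clo{a}{s'}(\emptyset)$.
For $\community\subseteq\agents$, let $\leq_{\community}$ be the reflexive transitive closure of
$\bigcup_{a\in\community}{\leq_a}$ on the unforged states.
Put
\[
s\access{M}{a}{\community}s'\quad\text{:iff}\quad
s\leq_{\community\cup\{a\}}s'\text{ and $a$ knows $M$ in $s'$.}
\]
By LiP we mean here the extension LiiP$^+$ of LiiP from \cite[Theorem~4]{LiiP}.

\begin{corollary}[Soundness along real runs]\label{corollary:logic}
With this accessibility, and with any valuation of the other atomic propositions, all theorems of
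LiiP and LiP are true in all unforged states.
Hence, with probability at least $1-n\eps$, they are true in every state of a run as in
Definition~\ref{definition:runs}.
\end{corollary}
\begin{proof}
By Kramer's soundness results \cite[Theorem~3 and Corollary~5]{LiiP}, it suffices to verify the
following conditions.
\begin{enumerate}
\item If $\community\subseteq\community'$, then
${\access{M}{a}{\community}}\subseteq{\access{M}{a}{\community'}}$.
\item If $a$ knows $M$ and $M'$ in the same states, then
${\access{M}{a}{\community}}={\access{M'}{a}{\community}}$.
\item If $a$ knows $M$ in $s$, then $s\access{M}{a}{\community}s$.
\item ${\access{(M,M')}{a}{\community}}\subseteq{\access{M}{a}{\community}}$.
\item If $s\access{\sign{M}{b}}{a}{\community}s'$, then $b$ knows $M$ in $s'$.
\item If $b\in\community\cup\{a\}$ and
$s\access{\sign{M}{a}}{b}{\community\cup\{a\}}s'\access{M}{a}{\community}s''$, then
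$s\access{(M,b)}{a}{\community}s''$.
\end{enumerate}
Conditions~1--4 are immediate from the definitions.
In~5, $a$ knows $\sign{M}{b}$ in $s'$, which suffices if $a=b$.
If $a\neq b$, then no closure rule of $a$ creates a new subterm signed by $b$.
So $\sign{M}{b}$ is a subterm of a member of $\msgs{a}(s')$, and $b$ knows $M$ because $s'$ is unforged.
In~6, $s\leq_{\community\cup\{a\}}s''$ by transitivity, and in $s''$ agent $a$ knows both $M$ and the
name $b$, hence $(M,b)$.
The second claim follows by Theorem~\ref{theorem:realisation}.3.
\end{proof}

Formulas are evaluated here in the symbolic model.
We make no claim about what an agent can infer from the bits of a message beyond its reading.

\section{Conclusion}
We have shown that a fixed community of resource-unbounded agents with private channels can
generate keys for a bounded number of signatures on which its honest members agree, however few
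these members are (cf.\ Section~\ref{section:contribution}).
Two quantitative questions remain open.
Can keys and signatures both have size polynomial in $n$ and in the \emph{logarithm} of the message
length, as in the graded schemes of \cite{AAWA18,KZF21}?
Corollary~\ref{corollary:sizes} achieves polylogarithmic size only for fixed $n$.
And can the robust set-up be run in fewer than quadratically many rounds?

We close with the earlier work that our construction draws on.
For $d=1$, checking a linear form at a secret point is the method of \cite{HSZI00,SHZI02}, where a
dealer chooses the points and keeps them wholly secret.
Hiding from the signer which verifier owns which key is the idea of \cite{CR90,PW96}.
Cancelling pads are Chaum's \cite{Cha88}, and opening a failed attempt in order to discard a party or a
pad is familiar from the same line of work \cite{Cha88,PW96}.
Multiplying by a random matrix in order to reveal only an invariant is a standard randomisation
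technique \cite{IK00}.
Masking a reusable hash with one-time pads is due to Wegman and Carter \cite{WC81}, and restricting a
low-degree polynomial to a subspace through a hidden point goes back to instance hiding \cite{BF90}.
What we add is the observation that secrecy of the keys \emph{within their span} suffices for agreement,
together with a set-up that provides this secrecy against any coalition and recovers from failures
without separating the honest verifiers.

\appendix
\section{Lower-bound proof}\label{appendix:lower}
\begin{proof}[Proof of Proposition~\ref{proposition:lower}]
Run the set-up without corruptions, and let $K$ be the signing key and $k_1,\ldots,k_n$ the
verification keys.
Fix distinct messages $\mu_1,\ldots,\mu_{q+1}$.
Let $\sigma_1,\ldots,\sigma_q$ be the signatures issued when $\mu_1,\ldots,\mu_q$ are signed in this order.
Let $\sigma_{q+1}$ be the signature that a fresh copy of the signer, started with the same key $K$,
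issues for $\mu_{q+1}$ as its first message.

Fix $t\leq q+1$ and $i\leq n$, and put $\Omega:=(\sigma_1,\ldots,\sigma_{t-1},k_1,\ldots,k_{i-1})$.
By authenticity, $k_i$ accepts $(\mu_t,\sigma_t)$ with some probability $\alpha\geq1-\eps$.
An adversary can obtain $\Omega$ by corrupting the verifiers $1,\ldots,i-1$ after the set-up and making
$t-1$ signing requests.
It can then draw $\sigma'$ from the conditional distribution of $\sigma_t$ given $\Omega$, and test
$(\mu_t,\sigma')$.
This pair has not been issued, so $k_i$ accepts it with some probability $\beta\leq\eps$.

The conditional mutual information $I(\sigma_t;k_i\mid\Omega)$ is the relative entropy of the
distribution of $(\Omega,k_i,\sigma_t)$ with respect to that of $(\Omega,k_i,\sigma')$.
Applying the data-processing inequality to the verdict gives
\begin{align*}
I(\sigma_t;k_i\mid\Omega)
&\geq\alpha\log\frac{\alpha}{\beta}+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\\
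&\geq(1-\eps)\log\frac1\eps-1\ \geq\ \log\frac1\eps-2.
\end{align*}
Summing over $i$ with the chain rule,
\[
I(\sigma_t;k_1,\ldots,k_n\mid\sigma_1,\ldots,\sigma_{t-1})\geq n(\log(1/\eps)-2).
\]
For $t=1$, the left-hand side is at most the entropy of $\sigma_1$, which gives the first bound.
The sum of the left-hand sides over all $t$ is $I(\sigma_1,\ldots,\sigma_{q+1};k_1,\ldots,k_n)$.
Given $K$, the signatures are independent of the verification keys.
So this sum is at most the entropy of $K$, which gives the second bound.
\end{proof}

\section{Application examples}
\subsection{Networks with pairwise keys}
Suppose that every two parties already share secret random bits, as in a quantum-key-distribution
network.
These bits can serve as the pads.
The simple set-up then consists of one authenticated message from each verifier to the signer.

Take $n=10$, $q=1$, $Q=2^{40}$, and $|\F|=2^{128}$.
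For $d=1$, signatures have $160$ bytes, and $\eps<2^{-81}$.
For $d=2$ and $v=362$, messages may have $2^{20}$ bytes, signatures have $880$ bytes, verification
keys have $6112$ bytes, each pad has $67\,232$ bytes, and $\eps<2^{-80}$.
These bounds hold however many of the eleven parties collude.

\subsection{Access control}
In \cite[Appendix~B]{LiiP}, an agent $a$ obtains access to a resource by presenting a signed credential
to a guard $b$.
Suppose that an auditor later asks $b$ to justify its decision.
With graded signatures, the guard must demand a higher level than the auditor, the auditor a higher level
than any judge to whom it may have to report, and so on.
In the setting of Theorem~\ref{theorem:realisation}, each of them applies its one checking function.
Except with probability $n\eps$, if an honest guard has accepted the credential, then every honest member
of $\agents$ reads it as the same signed term, at any later time and through whomever it arrives.
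This remains true if $a$ conspires with all the remaining agents.

\end{document}
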